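# UNRESTRICTED MIXED-INTEGER MINIMIZATION MODELS AND LIMITS OF RATIONAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A necessary and sufficient condition is given for a lower semi-continuous function $f:\mathbb R^n\to(-\infty,+\infty]$ to have a mixed-integer minimization model with arbitrary real coefficients. The condition is that the failures of Jensen's inequality for integer affine combinations admit a certain finite coloring. It follows that such an $f$ has a model if and only if it is a pointwise limit of value functions of rational models of fixed size. It also has a model if and only if it has models with a fixed number of inequalities on all finite sets. The number of colors determines the least size of the approximating rational models, up to a logarithmic factor and a term linear in $n$.

AMS Subject Classification: 90C11, 90C31

Key Words: mixed-integer representability, irrational coefficients, value functions, ordered groups

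## 1. Introduction

This paper determines which lower semi-continuous (l.s.c.) functions are optimal values of mixed-integer linear programs when the coefficients are unrestricted real numbers. Meyer [11] introduced such representations, called mixed-integer minimization models (MIMM's), and found that irrational coefficients add modeling power. The issue can be seen in a cost function of Meyer, Thakkar and Hallman [12]:

$$
f(x)=\begin{cases}2x& \text{if } 0\le x\le 1\\ 2&\text{if } 1\le x\le 2\\ 2+.9(x-2)&\text{if } x\ge 2.\end{cases}\tag{1.1}
$$

On the interval $[0,N]$ this function has the rational model

$$
\begin{aligned}
\min\ \ &2v_1+.9v_3\\
\text{s.t.}\ \ &x=v_1+v_2+v_3\\
&u_1\le v_1\le 1,\quad u_2\le v_2\le u_1,\quad 0\le v_3\le Nu_2\\
&u_1,u_2\in\{0,1\}.
\end{aligned}\tag{1.2}
$$

The size of (1.2) does not depend on $N$, but one of its coefficients does. It is shown in [12] that no rational model works on the whole half-line, whereas a model containing $\sqrt2$ does. The irrational number thus takes the place of an infinite $N$.

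We will show that, for l.s.c. functions, this accounts for all the power of irrational coefficients. *An l.s.c. function $f:\mathbb R^n\to(-\infty,+\infty]$ has a MIMM if and only if it is a pointwise limit of value functions of rational MIMM's of fixed size.* No assumption is made on the approximating models other than their size. Their coefficients may diverge at unrelated rates, and their integer variables may be unbounded.

The proof rests on a second characterization, which involves only the values of $f$. Consider the ways in which Jensen's inequality

$$
f\Big(\sum\lambda_i x_i\Big)\le\sum\lambda_i f(x_i),\qquad \sum\lambda_i=1,\tag{1.3}
$$

can fail when the $\lambda_i$ are *integers* of either sign. We will show that an l.s.c. function has a MIMM exactly when these failures can be divided into finitely many classes, in none of which a nonempty sum of members has only non-negative coefficients.

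For rational data, representability is well understood. Jeroslow and Lowe [7] characterized the representable sets geometrically, and Blair and Jeroslow [4] and Basu et al. [3] gave algebraic descriptions of value functions and of sets. Polyhedral union minimization models (PUMM's) are characterized in [12]. For unrestricted MIMM's we know of no earlier characterization, and in Table 2 of [12] even their continuity properties are left open.

The closest recent results concern mixed-integer *convex* models. Lubin, Vielma and Zadik [10] gave a necessary condition based on midpoints. Xu, Wei and Yu [13] proved, without rationality assumptions, that the closure of a bounded representable set is a finite union of convex sets. They extended this to closed cones and some other unbounded sets that reduce to the compact case. Our results concern linear models, and they apply to all closed sets and l.s.c. functions, including those with infinitely many pieces.

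Section 2 defines the coloring condition and shows that it is necessary. Section 3 proves a covering theorem, which is the main step. Section 4 gives the characterization, section 5 treats the sizes of models, and section 6 is a summary.

## 2. Minimization Models and Violations

By a *program* we mean a problem with parameter $x\in\mathbb R^n$, $n\ge1$, of the form

$$
\min_{z,u,v}\ z\qquad\text{s.t.}\quad (x,z,u,v)\in P,\quad u\text{ integer},\tag{2.1}
$$

where $P$ is given by finitely many linear equations and weak linear inequalities with real data. Its *optimal value* $\omega(x)$ is the infimum of $z$. Its *size* is the number of constraints plus the number of components of $u$ and $v$. Bounds on variables count as inequalities.

The program is *rational* if all its data are rational, and *bounded-integer* if it includes bounds on $u$. (An irrational constant term is allowed in the rational models of [12]. Our results hold under either convention.) It is a *MIMM for $f$ on $S$* if, for each $x\in S$, we have $\omega(x)=f(x)$ and this value is attained when finite. If $S$ is not mentioned, it is $\mathbb R^n$.

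Throughout, $f:\mathbb R^n\to(-\infty,+\infty]$ is not identically $+\infty$, and its *domain* is the set on which it is finite. A function given on a polyhedron or on $\mathbb Z^n$ is extended by $+\infty$. A set is *representable* if its indicator function, equal to $0$ on the set and $+\infty$ elsewhere, has a MIMM. All norms are maximum norms.

For $W\subseteq\mathbb R^d$, let $\mathbb Z[W]$ be the group of finite formal sums $\lambda=\sum\lambda_w[w]$ with $w\in W$ and $\lambda_w\in\mathbb Z$. The *weight* of $\lambda$ is $\sum\lambda_w$, and we write

$$
\pi(\lambda)=\sum\lambda_w w\in\mathbb R^d,\qquad |\lambda|=\sum|\lambda_w| .
$$

Now let $W$ be the graph of $f$ over its domain. A *violation* is an element $\lambda\in\mathbb Z[W]$ of weight 1 such that $\pi(\lambda)\notin\operatorname{epi}f$, that is, a failure of (1.3). A set of violations is *independent* if every nonempty finite sum of its members, with repetitions allowed, has a negative coefficient. Define

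$$
\chi(f)=\text{the least number of independent sets that cover all violations},
$$

with $\chi(f)=\infty$ if no finite number suffices.

This definition is related to the hiding sets of Kaibel and Weltge [8] and the hiding graphs of Averkov, Hojny and Schymura [2], which give lower bounds for models without auxiliary variables. Working with formal sums allows auxiliary variables to be handled through their slacks, as in the work of Yannakakis [14] on linear programs.

**Lemma 2.1:** *We have $\chi(f)\le m$ in each of the following cases.*

*(i) For every finite $F\subseteq\mathbb R^n$ there is a sequence of programs, each with at most $m$ inequalities, whose optimal values converge to $f$ on $F$.*

*(ii) The function $f$ is the l.s.c. hull of the optimal value function of a program with at most $m$ inequalities.*

**Proof:** Let $V$ be a finite set of violations. We first find a program with at most $m$ inequalities, and a feasible vector $y^w=(x,z,u,v)$ for each $w$ occurring in $V$, such that $y^\lambda=\sum\lambda_wy^w$ is infeasible for every $\lambda\in V$.

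In case (i), let $F$ consist of the $x$-parts of these points $w$ and of the points $\pi(\lambda)=(x_\lambda,z_\lambda)$. In the $k$-th program, for large $k$, choose $y^w$ with the same $x$-part as $w$ and with $z$-part tending to that of $w$. Then $y^\lambda$ has parameter $x_\lambda$, and its objective value tends to $z_\lambda<f(x_\lambda)=\lim\omega_k(x_\lambda)$. So it is infeasible for large $k$.

In case (ii), choose $y^w$ with $(x,z)$-part close to $w$. The closed set $\operatorname{epi}f$ contains the $(x,z)$-part of every feasible vector and does not contain $\pi(\lambda)$. So again $y^\lambda$ is infeasible.

Since $\lambda$ is integral and has weight 1, the vector $y^\lambda$ satisfies the equations and the integrality conditions. It therefore fails some inequality $i$, and we give $\lambda$ the color $i$. If $s_i(w)\ge0$ denotes the slack of $y^w$ in that inequality, then $\sum\lambda_ws_i(w)<0$. The same strict inequality holds for any nonempty sum of violations of color $i$, so such a sum has a negative coefficient.

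Thus every finite set of violations can be colored with $m$ independent classes. A set is independent if all its finite subsets are, so Tychonoff's theorem gives such a coloring of all violations. ∎

As an example, let $f$ be a concave cost function on $[0,\infty)$ with infinitely many breakpoints $x_1<x_2<\cdots$, and put $w_i=(x_i,f(x_i))$. By concavity, $[w_i]-[w_j]+[w_k]$ is a violation whenever $i<j<k$. In any finite coloring, Ramsey's theorem gives $i<j<k<l$ for which both terms on the left of

$$
\big([w_i]-[w_j]+[w_k]\big)+\big([w_j]-[w_k]+[w_l]\big)=[w_i]+[w_l]
$$

have the same color. Hence $\chi(f)=\infty$ and $f$ has no MIMM. (Alternating triples are used in a similar way in [2, Theorem 13].)

To reverse Lemma 2.1 we must recover inequalities from a coloring. At first we obtain only total orders. Call a translation-invariant total order on $\mathbb Z[W]$ *admissible* if every $[w]$ is positive. The following is a case of a standard extension theorem for ordered groups [6].

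**Lemma 2.2:** *For every independent set $C$ there is an admissible order in which all members of $C$ are negative.*

**Proof:** The nonempty sums of elements $[w]$, $w\in W$, and $-\lambda$, $\lambda\in C$, form a semigroup. By independence it does not contain $0$. By Zorn's lemma it lies in a maximal subsemigroup $Q$ of $\mathbb Z[W]$ that omits $0$.

Suppose that $g\ne0$ and that neither $g$ nor $-g$ is in $Q$. By maximality there are positive integers $a,b$ and elements $p,p'\in Q$ with $ag+p=0$ and $-bg+p'=0$. Then $bp+ap'=0$, which is impossible. So $Q$ is the set of positive elements of the required order. ∎

## 3. Coverings by Cells

The orders given by Lemma 2.2 need not come from real linear functions. They may have infinitely many levels of magnitude, each infinitesimal relative to those above it. We now show that only a bounded number of cases have to be distinguished.

A *cell of depth $k$* in $\mathbb R^d$ is a set

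$$
X=\{w\mid (w,t)\in H\text{ for some }t\in\mathbb R^k\text{ with }t>0\},\tag{3.1}
$$

where $H$ is a coset of a closed subgroup of $\mathbb R^{d+k}$, and $t>0$ means that all components are positive. By the structure theorem for closed subgroups [5], $H$ is the image of $Y=\mathbb Z^a\times\mathbb R^b$ under an injective affine map $y\mapsto(w(y),t(y))$ of $\mathbb R^{a+b}$, with $a+b\le d+k$. We call $y\in Y$ a *witness* for $w(y)$ if $t(y)>0$.

We will use Dirichlet's theorem: given finitely many reals $\theta_j$ and $\varepsilon>0$, there are arbitrarily large integers $q$ such that every $q\theta_j$ is within $\varepsilon$ of an integer. In particular:

(D) If $h$ is in the linear span of a subgroup $G$ of a Euclidean space and $\varepsilon>0$, then $qh$ is within $\varepsilon$ of $G$ for arbitrarily large integers $q$.

**Theorem 3.1:** *Let $W\subseteq\mathbb R^d$ be nonempty, of affine dimension at most $r$, and let $E\subseteq\mathbb R^d$ be closed. Let $<_1,\dots,<_m$ be admissible orders on $\mathbb Z[W]$ such that*

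$$
\pi(\lambda)\in E\quad\text{whenever $\lambda$ has weight 1 and }\lambda>_i0\text{ for all }i.\tag{3.2}
$$

*Then $W$ is covered by at most $(2m+r)^m$ cells, each of depth at most $m$ and contained in $E$. (Here $0^0=1$.)*

**Proof:** We use induction on $m$ and, for fixed $m$, on $r$, with $d$ arbitrary. We may assume that $r$ is the affine dimension of $W$.

Let $T_i$ be the set of points of largest magnitude in the $i$-th order. That is, $w\in T_i$ if for each $w'\in W$ there is a positive integer $N$ with $[w']\le_iN[w]$. This set may be empty. Put

$$
W_0=W\setminus(T_1\cup\dots\cup T_m).
$$

*Case 1: $W_0$ has the same affine hull as $W$.* This includes the case $m=0$. We claim that $\pi(\lambda)\in E$ for *every* $\lambda$ of weight 1. The closure of the set of these points is then a cell of depth 0 that contains $W$ and lies in $E$.

Fix $\lambda$, and choose an affine basis $b_0,\dots,b_r$ in $W_0$. Since $b_j\notin T_i$, some point of $W$ exceeds every multiple of $[b_j]$ in the $i$-th order. Taking the largest of finitely many points, we obtain for each $i$ a point $w_i\in W$ such that

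$$
[w_i]>_iN[b_j]\ \text{ for all }N\text{ and }j,\qquad [w_i]\ge_i[w]\ \text{ whenever }\lambda_w\ne0.\tag{3.3}
$$

There are reals $\theta_j$ with

$$
\sum_{i=1}^m w_i=\sum_{j=0}^r\theta_jb_j,\qquad\sum_{j=0}^r\theta_j=m .
$$

Let $0<\varepsilon<1/(r+1)$. Choose integers $q>|\lambda|$ and $c_j$ with $|q\theta_j-c_j|<\varepsilon$. Then $\sum c_j=qm$, because the two sides are integers that differ by less than 1. Hence

$$
h=q\sum_i[w_i]-\sum_jc_j[b_j]
$$

has weight 0, and $\|\pi(h)\|\le\varepsilon\sum_j\|b_j\|$. By (3.3), for every $i$ we have

$$
\sum_jc_j[b_j]<_i[w_i]\qquad\text{and}\qquad\lambda\ge_i-|\lambda|\,[w_i].
$$

Since all points are positive, it follows that

$$
\lambda+h>_i(q-1-|\lambda|)[w_i]\ge_i0 .
$$

So $\pi(\lambda)+\pi(h)\in E$ by (3.2). Letting $\varepsilon\to0$ proves the claim.

*Case 2: $W_0$ is empty or has affine dimension less than $r$.* Here $m\ge1$. Hypothesis (3.2) is inherited by subsets of $W$, so by induction $W_0$ is covered by at most $(2m+r-1)^m$ cells of the required kind. It remains to cover each nonempty $T_i$.

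Fix $a\in T_i$. For each $g\in\mathbb Z[T_i]$ there is an integer $c(g)$ with

$$
c(g)[a]\le_ig<_i(c(g)+1)[a].
$$

Since $0\le c(g+g')-c(g)-c(g')\le1$, the limit $\ell(g)=\lim_{N\to\infty}c(Ng)/N$ exists and is additive in $g$. (This is Hölder's construction; see [6].) If $g\le_i0$ then $\ell(g)\le0$. If $w\in T_i$ then $[a]\le_iN[w]$ for some $N$, so $\ell([w])\ge1/N>0$.

We now treat $\ell$ as a new coordinate. Put

$$
W'=\{(w,\ell([w]))\mid w\in T_i\},\qquad E'=\{(w,t)\in\mathbb R^{d+1}\mid w\in E\text{ or }t\le0\}.
$$

The set $E'$ is closed, and $W'$ has affine dimension at most $r+1$. Identify $\mathbb Z[W']$ with $\mathbb Z[T_i]$, and keep the $m-1$ orders other than $<_i$.

Let $\lambda$ have weight 1 and be positive in these orders. Either $\ell(\lambda)\le0$, or else $\lambda>_i0$ and then $\pi(\lambda)\in E$. In both cases $(\pi(\lambda),\ell(\lambda))\in E'$. Thus (3.2) holds for $W'$ and $E'$.

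By induction, $W'$ is covered by at most $(2m+r-1)^{m-1}$ cells $X'\subseteq E'$ of depth at most $m-1$. For each of them,

$$
X=\{w\mid (w,t)\in X'\text{ for some }t>0\}
$$

is a cell of depth at most $m$, and it lies in $E$. These cells cover $T_i$, because $\ell([w])>0$ there. The total number of cells is at most

$$
(2m+r-1)^m+m(2m+r-1)^{m-1}\le(2m+r)^m.\qquad∎
$$

Call the cell (3.1) *proper* if the linear span of $H-H$ contains no vector $(0,\tau)$ with $\tau\ge0$ and $\tau\ne0$. For a proper cell there is a constant $c$ such that

$$
\|y\|\le c\,(1+\|w(y)\|)\qquad\text{for all witnesses }y.\tag{3.4}
$$

Otherwise a limit of normalized witnesses would be mapped to such a vector $(0,\tau)$ by the linear part of the injective map $(w,t)$.

**Lemma 3.2:** *Every cell $X$ is contained in a proper cell that has no greater depth and lies in the closure of $X$.*

**Proof:** Suppose that $(0,\tau)$ is as above, and let $J$ be the support of $\tau$. Delete the coordinates $t_j$, $j\in J$, and let $H'$ be the closure of the image of $H$. This coset defines a cell $X'\supseteq X$ of smaller depth.

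Let $(w,t')\in H'$ with $t'>0$. Choose $h\in H$ whose image is within $\varepsilon$ of $(w,t')$. By (D), choose $g\in H-H$ within $\varepsilon$ of $q(0,\tau)$. For small $\varepsilon$ and large $q$, all $t$-coordinates of $h+g\in H$ are positive, and its $w$-part is within $2\varepsilon$ of $w$. Hence $X'$ lies in the closure of $X$. Repeat this step until the cell is proper. ∎

**Corollary 3.3:** *Let $f$ be l.s.c. with $\chi(f)=m<\infty$, and put*

$$
L=\lceil m\log_2(2m+n+1)\rceil,\qquad K=2^L.\tag{3.5}
$$

*There are proper cells $X_1,\dots,X_K$ in $\mathbb R^{n+1}$, of depth at most $m$ and not necessarily distinct, such that*

$$
\operatorname{graph}f\subseteq X_1\cup\dots\cup X_K\subseteq\operatorname{epi}f.\tag{3.6}
$$

**Proof:** Lemma 2.2 gives $m$ admissible orders such that each violation is negative in one of them. This is (3.2) for $W=\operatorname{graph}f$ and the closed set $E=\operatorname{epi}f$. Apply Theorem 3.1 with $r=n+1$, and then Lemma 3.2. ∎

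## 4. Unrestricted MIMM's and Rational MIMM's

We will build models from the cells in (3.6) by means of three devices. The first two are versions of Meyer's use of $\sqrt2$ (see [11] and [12, section 3]). In each of them, $a$ and $b$ are new integer variables.

A *switch* for a vector $\xi$, controlled by an integer $\delta$, is the system

$$
0\le\sqrt2\,a-b\le\delta,\qquad -a\le\xi_i\le a\quad\text{for all }i.\tag{4.1}
$$

It implies $\delta\ge0$. If $\delta=0$ it forces $a=0$, and so $\xi=0$. If $\delta=1$ it allows every $\xi$.

The system

$$
a\ge1,\qquad0\le\sqrt2\,a-b\le t_i\quad(i=1,\dots,m)\tag{4.2}
$$

is solvable exactly when $t>0$, since the fractional parts of $\sqrt2\,a$ are positive and can be arbitrarily small.

The third device stores a table in the digits of large coefficients. A similar encoding is used by Kratsch [9].

**Lemma 4.1:** *Let $A_0,\dots,A_{2^L-1}:\mathbb Z^d\to\mathbb Z^d$ be affine maps, and let $R$ be a positive integer. The set of all vectors $A_j(y)$ with $y\in\mathbb Z^d$ and $\|y\|\le R$ is the projection of the solution set of a system of size $O(L+d)$, with integer data and bounded integer variables.*

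**Proof:** Let $M\ge1$ be an integer bounding all these vectors. Put $B=2M+1$ and $Q=B^d$, and define

$$
\operatorname{code}(c)=\sum_{i=1}^dB^{i-1}(c_i+M).
$$

This maps the integer vectors with $\|c\|\le M$ injectively into $\{0,\dots,Q-1\}$. Impose $\|y\|\le R$ and the single linear equation

$$
\eta_L=\sum_jQ^j\operatorname{code}(A_j(y)).
$$

For $l=L,\dots,1$, put $Q_l=Q^{2^{l-1}}$ and impose, in integer variables,

$$
\begin{gathered}
\eta_l=\eta_l'+Q_l\eta_l'',\qquad0\le\eta_l',\eta_l'',\eta_{l-1}\le Q_l-1,\qquad0\le\beta_l\le1,\\
|\eta_{l-1}-\eta_l'|\le Q_l\beta_l,\qquad|\eta_{l-1}-\eta_l''|\le Q_l(1-\beta_l).
\end{gathered}
$$

Then $\eta_{l-1}$ consists of the lower or the upper half of the base-$Q$ digits of $\eta_l$, according to $\beta_l$. So $\eta_0$ can be any one of the numbers $\operatorname{code}(A_j(y))$, and nothing else. Finally impose $\eta_0=\operatorname{code}(c)$, with $c$ integer and $\|c\|\le M$, and project onto $c$. ∎

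**Theorem 4.2:** *Let $f:\mathbb R^n\to(-\infty,+\infty]$ be l.s.c. The following are equivalent.*

*(a) The function $f$ has a MIMM.*

*(b) $\chi(f)<\infty$.*

*(c) The function $f$ is the pointwise limit of the optimal value functions of a sequence of rational MIMM's of bounded size.*

*(d) There is an $m$ such that, on every finite set, $f$ has a MIMM with at most $m$ inequalities.*

*(e) There is an $s$ such that, for every positive integer $N$, the function $\min\{f,N\}$ has a bounded-integer MIMM of size at most $s$ on $[-N,N]^n$.*

*The models in (c) may be taken to be bounded-integer.*

**Proof:** Clearly (a) implies (d). By Lemma 2.1(i), each of (c), (d) and (e) implies (b).

Assume (b), put $m=\chi(f)$, and take the cells of Corollary 3.3. Write them as

$$
X_j=\{w_j(y)\mid y\in Y_j,\ t_j(y)>0\}.
$$

Pad each $t_j$ to $m$ components with the constant 1. Let $w_j(\delta,y)$ and $t_j(\delta,y)$ be the linear maps that agree with $w_j(y)$ and $t_j(y)$ when $\delta=1$.

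*Proof of (a).* Use integers $\delta_j$ and vectors $y_j\in Y_j$, with a switch for $y_j$ controlled by $\delta_j$. Impose

$$
\sum_j\delta_j=1,\qquad(x,z)=\sum_jw_j(\delta_j,y_j),\qquad\sum_jt_j(\delta_j,y_j)>0,\tag{4.3}
$$

expressing the last condition by (4.2). Exactly one $\delta_j$ equals 1, and all other pairs $(\delta_j,y_j)$ vanish. So the feasible points $(x,z)$ form the union of the cells. By (3.6), minimizing $z$ gives $f(x)$, and the minimum is attained when finite. This model has size $O((n+m)K)$.

*Proof of (c).* Fix an integer $k\ge3$, and let $G_k$ be the part of the graph of $f$ in $[-k,k]^{n+1}$. Choose a finite subset of $G_k$ that comes within $k^{-3}$ of every point of $G_k$, and choose a witness for each of its points.

Move the continuous components of these witnesses to rational values, keeping $t_j>0$ and changing $w_j$ by at most $k^{-3}$. Rescale those components by a common denominator, and add dummy components as needed. We may then assume that the witnesses lie in $\mathbb Z^d$, where $d=n+m+1$, and that every $y\in\mathbb Z^d$ with $t_j(y)>0$ gives a point $w_j(y)\in X_j$.

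Choose an integer $R$ and a rational $\eta>0$ such that these witnesses satisfy $\|y\|\le R$ and $t_j(y)\ge2\eta$ in every component. Choose rational affine maps $\tilde w_j$ and $\tilde t_j$ that differ from $w_j$ and $t_j$, for $\|y\|\le R$, by at most $k^{-3}$ and $\eta/2$ respectively. Put

$$
Z_k=\{\tilde w_j(y)\mid 1\le j\le K,\ y\in\mathbb Z^d,\ \|y\|\le R,\ \tilde t_j(y)\ge\eta,\ \|\tilde w_j(y)\|\le k+1\}.
$$

Then

$$
\begin{aligned}
&\text{every point of }Z_k\text{ is within }k^{-3}\text{ of }\operatorname{epi}f,\\
&\text{every point of }G_k\text{ is within }3k^{-3}\text{ of }Z_k.
\end{aligned}\tag{4.4}
$$

After clearing denominators, Lemma 4.1 describes $Z_k$ by a rational bounded-integer system of size $O(n+L)$; note that $m\le L$. Hence

$$
f_k(x)=\min\{z'+k^2\|x-x'\|\mid(x',z')\in Z_k\}
$$

has a rational bounded-integer MIMM of size $O(n+L)$.

If $f(x)$ is finite, then (4.4) gives $f_k(x)\le f(x)+3k^{-3}+3k^{-1}$ for large $k$. Conversely, suppose that $f_k(x)\le c$ for infinitely many $k$. For those $k$ the minimizers satisfy

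$$
z_k'\le c,\qquad\|x-x_k'\|\le(c+k+1)/k^2 .
$$

By (4.4) and the closedness of $\operatorname{epi}f$, we get $f(x)\le c$. Thus $f_k(x)\to f(x)$ for every $x$.

*Proof of (e).* Fix $N$. Since $f$ is l.s.c., it is bounded below on $[-N,N]^n$. So the graph points with $\|x\|\le N$ and $f(x)\le N$ form a bounded set $G$. By (3.4), all witnesses for points of $G$ satisfy $\|y\|\le R$ for some $R$.

Write $y=(u,v)$, where $u$ is the integer part. In each cell only finitely many $u$ occur among these witnesses. Choose one witness for each such $u$, and let $\eta>0$ be a lower bound for the components of $t_j$ at the chosen witnesses. Let $X_j^N$ be the set of points $w_j(u,v)$ for which $u$ is integer and there is a $v'$ with

$$
\|(u,v)\|\le R,\qquad\|v'\|\le R,\qquad t_j(u,v)\ge0,\qquad t_j(u,v')\ge\eta .
$$

This set contains $G\cap X_j$. It lies in $\operatorname{epi}f$, because $w_j(u,v)$ is the limit, as $\theta\downarrow0$, of the points $w_j(u,(1-\theta)v+\theta v')\in X_j$.

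On $[-N,N]^n$, therefore, $\min\{f,N\}$ is the minimum of $z$ over the union of the sets $X_j^N$ and $[-N,N]^n\times\{N\}$. Each of these sets is described by bounded variables. Their union has the usual formulation [7]: take one copy of the variables for each set, multiply its constant terms by a binary variable, and require the binary variables to sum to 1. The size is $O((n+m)K)$ for every $N$. ∎

The function (1.1) satisfies (d) because of the models (1.2). It also shows that "MIMM" cannot be replaced by "rational MIMM" in (a), even when all the local models are rational.

The theorem also makes non-representability detectable on finite sets. If an l.s.c. function has no MIMM, then for each $m$ there is a finite set on which it cannot be approximated arbitrarily well by programs with $m$ inequalities. This holds however many variables and equations are allowed.

We turn to functions that need not be l.s.c. An example in [11] shows that such functions can have MIMM's.

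**Corollary 4.3:** *Let $\bar\omega$ be the l.s.c. hull of the optimal value function of any program (2.1) that is feasible for some $x$. If $\bar\omega$ never takes the value $-\infty$, then it has a MIMM, and $\min\{\bar\omega,N\}$ has a PUMM on $[-N,N]^n$ for every $N$. In particular, the closure of a representable set is representable.*

**Proof:** By Lemma 2.1(ii), $\chi(\bar\omega)<\infty$, so (a) and (e) hold. A bounded-integer MIMM is a PUMM [12, section 4]. For the last statement, apply this to an indicator function. ∎

The local finiteness asserted here is a polyhedral counterpart of [13, Proposition 2.5]. The corollary adds that a single model, with attained minima, represents $\bar\omega$ on the whole space.

**Corollary 4.4:** *If the domain of $f$ lies in a finitely generated subgroup of $\mathbb R^n$, then $f$ has a MIMM if and only if $\chi(f)<\infty$. No semi-continuity is required.*

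**Proof:** Necessity is Lemma 2.1(i). For sufficiency, let $A$ be an isomorphism from $\mathbb Z^r$ onto the subgroup, where we may assume $r\ge1$. The function $g(y)=f(Ay)$ on $\mathbb Z^r$ is l.s.c., and its violations correspond to those of $f$. By Theorem 4.2 it has a MIMM. Make $y$ an integer variable of this model and add the equation $x=Ay$. ∎

Some hypothesis is needed for (b) to imply (a). The indicator function of any subgroup of $\mathbb R$ has $\chi=0$, and there are more subgroups of $\mathbb R$ than there are programs.

## 5. The Sizes of Models

Let $\rho(f)$ be the least bound on size for which Theorem 4.2(c) holds. Let $\sigma(f)$ be the least number of inequalities in a MIMM for $f$, with variables and equations not counted.

**Theorem 5.1:** *Let $f$ be l.s.c. with $\chi(f)=m<\infty$, and let $L=\lceil m\log_2(2m+n+1)\rceil$. There is an absolute constant $C$ for which the following hold.*

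*(i) $m\le\rho(f)\le C(n+L)$.*

*(ii) The function $f$ has a MIMM of size at most $C(n+m)2^L$.*

*(iii) If the domain of $f$ is countable, then $m\le\sigma(f)\le m+2+8L$.*

*(iv) If the domain of $f$ lies in $\mathbb Z^n$ and its finite values are integers, then on every box $f$ has a rational bounded-integer MIMM of size at most $C(n+L)$.*

**Proof:** The lower bounds follow from Lemma 2.1. The upper bounds in (i) and (ii) were obtained in the proof of Theorem 4.2.

For (iii), replace any cell that misses the graph of $f$ by one that meets it. Let $(u^0,v^0)$ be a witness for a graph point in $X_j$. For $v$ near $v^0$, the point $w_j(u^0,v)$ lies in $\operatorname{epi}f$. Its $x$-part is affine in $v$ and takes countably many values, so it is constant. Its $z$-part then has a local minimum at $v^0$, so it too is constant.

Thus $w_j$ does not depend on $v$. Since the conditions $t_j>0$ are open, we may restrict the components of $v$ to the dense group $\mathbb Z+\sqrt2\,\mathbb Z$ without changing the cell. We may therefore take all variables $\delta_j,y_j$ in (4.3) to be integers.

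Index the cells by $j\in\{0,1\}^L$. Give the components of all the vectors $(\delta_j,y_j)$ real weights that are linearly independent over $\mathbb Q$. (Rational independence is used to save inequalities in [1] and [2].) For $1\le l\le L$ and $e\in\{0,1\}$, let $\xi_{l,e}$ be the weighted sum of the components belonging to cells with $j_l=e$. Then $\xi_{l,e}=0$ exactly when all those components vanish.

Remove the switches for the individual $y_j$. Introduce integers $\beta_1,\dots,\beta_L$, with a switch for $\xi_{l,1}$ controlled by $\beta_l$ and a switch for $\xi_{l,0}$ controlled by $1-\beta_l$. These force $\beta\in\{0,1\}^L$ and $(\delta_j,y_j)=0$ for $j\ne\beta$, and they leave $(\delta_\beta,y_\beta)$ free. So (4.3) again describes the union of the cells. The $2L$ switches use $8L$ inequalities, and (4.2) uses $m+2$.

For (iv), take $k\ge3$ so large that $G_k$ contains the graph of $f$ over the box. Require

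$$
(x,z)\in\mathbb Z^{n+1},\qquad\|(x,z)\|\le k,\qquad\|(x,z)-(x',z')\|\le\tfrac13\ \text{ for some }(x',z')\in Z_k .
$$

By (4.4), every point of $G_k$ is feasible. Every feasible point is an integer point at distance less than 1 from $\operatorname{epi}f$. By the hypotheses on $f$, it lies in $\operatorname{epi}f$. ∎

Two examples show the limits of these estimates. They also show that the passage from finite sets to $\mathbb R^n$ must cost additional inequalities. For models without auxiliary variables, such a loss was found in [2, section 3].

**Example 5.2:** *The logarithmic factor in (iii) is needed.* Let $D$ consist of $0$ and the vectors in $\mathbb Z^{r+1}$ whose first nonzero component is positive. Let $f$ be the indicator function of $D^m$, so that $n=m(r+1)$. On a finite set, each of the $m$ blocks is described by integrality and one inequality with rapidly decreasing coefficients. Hence $\chi(f)\le m$. We claim that

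$$
\sigma(f)\ge m\log_2r .
$$

For $r\ge m\ge2$ this agrees with the upper bound $m+2+8L$ up to a constant factor.

Take any MIMM for $f$. For $j\in\{1,\dots,r\}^m$ and each positive integer $T$, choose a feasible vector whose parameter $x(j,T)$ has blocks $e_{j_i}-Te_{j_i+1}$. Let $I(j)$ be a set of inequalities that is exactly the tight set for infinitely many $T$. It suffices to show that the $r^m$ sets $I(j)$ are distinct.

Suppose that $I(j)=I(j')=I$ and $j'_i>j_i$ for some $i$. Let $H$ be the coset of vectors that satisfy integrality and the equations, and are tight on $I$. The projection of the polyhedron $P\cap\operatorname{aff}H$ contains $x(j,T)$ for infinitely many $T$. So this polyhedron has a recession direction $h$ whose $x$-part $h_x$ has blocks $-e_{j_1+1},\dots,-e_{j_m+1}$.

Take a chosen vector with tight set $I$ and parameter $x(j',T')$. By (D), add to it an element of $H-H$ very close to $qh$, with $q\ge2$. The result is feasible. Its parameter must be an integer vector, so it equals $x(j',T')+qh_x$. The $i$-th block of this vector has a negative first nonzero component, a contradiction.

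**Example 5.3:** *An exponential term in (ii) is needed, even for $n=2$.* Let $\theta_1,\dots,\theta_{2^p}$ be algebraically independent reals, with $p\ge1$. Let $f$ be the indicator function of the union of the lines $x_2=\theta_jx_1$.

Choose rationals $\tilde\theta_j$ within $k^{-4}$ of $\theta_j$, and let

$$
Z=\{k^{-3}(y,\tilde\theta_jy)\mid 1\le j\le2^p,\ y\in\mathbb Z,\ |y|\le k^4\}.
$$

As $k\to\infty$, the functions $k^2\operatorname{dist}(x,Z)$ converge pointwise to $f$. Lemma 4.1 gives $\chi(f)\le\rho(f)=O(p)$.

Now consider a MIMM for $f$ with $\sigma$ inequalities. Let $V\subseteq\mathbb R^{2+\sigma}$ be the space of changes in $x$ and the slacks $s$ that can be made while keeping $u$ fixed and the equations satisfied. This space does not depend on $u$.

There are only countably many $u$. So for each $j$, some polyhedron obtained by fixing $u$ has a projection containing a segment of the $j$-th line. This projection is convex and lies in the union of the lines, so it lies in the $j$-th line. Let $I$ be the set of inequalities that are tight on the whole polyhedron. Then $V\cap\{s_I=0\}$ projects onto the line of slope $\theta_j$.

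Hence every $\theta_j$ lies in the field generated by the entries of the reduced echelon basis of $V$. That field has transcendence degree at most $(\sigma+2)^2/4$. Therefore

$$
\sigma(f)\ge2^{1+p/2}-2 .
$$

## 6. Summary

Table 1 places the results beside the earlier characterizations. All functions take values in $(-\infty,+\infty]$.

| Model Class | Condition | Remarks |
|---|---|---|
| Rational MIMM | The epigraph is a finite union of rational polytopes plus a finitely generated monoid of integer vectors | Necessary and sufficient [7]. |
| PUMM | $f$ is the minimum of finitely many extended affine functions | Necessary and sufficient [12]. |
| Unrestricted MIMM, $f$ l.s.c. | $\chi(f)<\infty$; equivalently, $f$ is a pointwise limit of rational models of fixed size | Necessary and sufficient (Theorem 4.2). |
| Unrestricted MIMM, domain in a finitely generated group | $\chi(f)<\infty$ | Necessary and sufficient (Corollary 4.4). |
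| Unrestricted MIMM, $f$ arbitrary | $\chi(f)<\infty$; the l.s.c. hull, if never $-\infty$, has a MIMM and is piecewise-linear on boxes after truncation | Necessary only (Lemma 2.1, Corollary 4.3). |

Table 1: Conditions for the Existence of Models

Two matters are not settled here. We have no characterization for functions that are not l.s.c. and whose domains lie in no finitely generated group. Also, the passage from a coloring to a model uses Zorn's lemma, and we give no algorithm for computing $\chi(f)$ or the model.
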